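# BALANCEDNESS UP TO AN ADDITIVE ERROR FOR LOCATION PROBLEMS ON ARBITRARY NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamir proved that the intersection matrix of two families of neighborhoods in a tree is totally balanced. We extend this theorem to every network, with an additive error in the radii. Let $\gamma$ be the greatest gap between the two largest diagonal sums of a $3\times3$ submatrix of the matrix of distances between the centers of the two families. On a tree $\gamma=0$. The intersection matrix can be ordered so that each submatrix $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ loses its zero when the radii of one family grow by $\gamma$. No smaller multiple of $\gamma$ works for all networks, and for no distance matrix does an increase below $\gamma/3$ work for all radii. With radii increased by $\gamma$, Tamir's location model has a solution costing at most the linear programming bound if all demands are one or all costs are equal, and at most six times that bound in general. The general model is shown to be strongly NP-hard on trees, which answers a question of Tamir.

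**1. Introduction.** A *cycle matrix* of order $k\ge3$ is the edge–node incidence matrix of a circuit with $k$ nodes. A $(0,1)$-matrix is *balanced*, in the sense of Berge [3], when none of its submatrices is a cycle matrix of odd order. It is *totally balanced* when it has no cycle submatrix at all. Balancedness guarantees integer optima for several covering programs [3], [11].

A *network* is a finite connected undirected graph with positive edge lengths. We identify it with the set of points on its edges and write $d$ for the shortest path distance. The *neighborhood* with center $x$ and radius $r\ge0$ consists of the points within distance $r$ of $x$. Let $S$ be a family of $m$ neighborhoods with centers $x_i$ and radii $r_i$, and $Q$ a family of $n$ neighborhoods with centers $y_j$ and radii $s_j$. Their intersection matrix $A(S,Q)$ has a one in position $(i,j)$ exactly when $d(x_i,y_j)\le r_i+s_j$.

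Tamir [20], extending a result of Giles [12], proved that $A(S,Q)$ is totally balanced when the network is a tree. Totally balanced matrices were later characterized as those which can be ordered to avoid the submatrix $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$, see [1], [14], [18]. Such orderings lead to greedy algorithms for location problems [14], [17]. The graphs whose closed neighborhood matrices are totally balanced were determined by Farber [10].

For other networks, approximate results of two kinds are known. The first keeps the radii and loses a constant factor in the cost, for planar graphs or graphs excluding a minor [5], [6]. The second, which is closer to our work, enlarges the radii. A metric space is *$\delta$-hyperbolic* if, for any four points, the two largest of the sums
$$d(x,y)+d(z,w),\qquad d(x,z)+d(y,w),\qquad d(x,w)+d(y,z)$$
differ by at most $2\delta$. Among networks, the trees are those with $\delta=0$. Chepoi and Estellon [8] proved that in a $\delta$-hyperbolic network the piercing number of a family of neighborhoods, each enlarged by $O(\delta)$, is at most the packing number of the original family. See also [7]. There the costs and demands are all one, and the piercing points may lie anywhere. One can also combine [20] with Gromov's tree approximation [13], but the error is then $O(\delta\log(m+n))$.

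We prove a version of Tamir's theorem itself, with an error that does not grow with $m$ and $n$. Let $D=(d_{ij})$ be any real $m\times n$ matrix, and let $r$ and $s$ be real vectors. For $t\ge0$, let $A[t]$ be the $(0,1)$-matrix with a one in position $(i,j)$ exactly when
$$d_{ij}\le r_i+s_j+t,$$
and put $A=A[0]$. Thus $A=A(S,Q)$ when $d_{ij}=d(x_i,y_j)$. Distances in a directed network may be used as well.

A $3\times3$ matrix has six *diagonals*, each containing one entry from every row and every column. List their sums in nonincreasing order, and call the difference between the first two the *gap*. The *defect* $\gamma=\gamma(D)$ is the greatest gap of a $3\times3$ submatrix of $D$, or zero if there is no such submatrix.

*Example* 1. Let $C=(c_{ij})$ be a $(0,1)$-matrix which has a cycle submatrix, but none of order three. For instance, $C$ may be a cycle matrix of order five. Join each $x_i$ to each $y_j$ by an edge of length $2-c_{ij}$, and take $r_i=1$, $s_j=0$. Then $d_{ij}=2-c_{ij}$, and $A[t]=C$ for $0\le t<1$.

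Here $\gamma\le1$. Indeed, suppose that some gap is at least two. Each of the three transpositions of the largest diagonal must then replace two entries equal to 2 by two entries equal to 1. The corresponding submatrix of $C$ is zero on that diagonal and one elsewhere, so it is a cycle matrix of order three.

Thus an enlargement by less than $\gamma$ may leave an odd cycle submatrix intact. Our main result, in §2, is that an enlargement by $\gamma$ destroys every cycle submatrix of $A$, and supplies the ordering needed by the greedy algorithms. We also prove a converse for each individual $D$. An enlargement by $4\delta$ suffices in a $\delta$-hyperbolic space, and the optimal enlargement in the hyperbolic plane is $2\ln3$. These bounds cannot be obtained by placing a totally balanced matrix between $A$ and $A[t]$, since that may require $t$ of order $\log n$ (Example 2). Sections 3 and 4 treat the location model of [20].

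**2. Balancedness and distance matrices.** For a $(0,1)$-matrix $A$, let $A_i$ be the set of columns with a one in row $i$. A pair $A\le B$ of $(0,1)$-matrices is in *greedy form* if
$$i\le k,\quad j\le l,\quad j\in A_i\cap A_k,\quad l\in A_i\quad\Longrightarrow\quad l\in B_k. \tag{1}$$
The pair is *greedy* if some ordering of the rows and columns, common to both matrices, puts it in this form. For $B=A$, (1) is the standard greedy form of [14]. Deleting rows or columns preserves (1).

A cycle submatrix of $A$ *survives* in $B$ if $B$ has the same entries in those positions. In a greedy pair no cycle submatrix survives. To see this, let $i$ be its first row, let $j<l$ be its two columns in $A_i$, and let $k$ be its other row containing $j$. Then $l\notin A_k$, whereas $l\in B_k$ by (1).

The condition $\gamma=0$ says that $-D$ has tropical rank at most two. Develin, Santos and Sturmfels [9] showed that such matrices are described by trees. The next lemma uses a normalization like theirs to obtain, for any matrix, a substitute for Gromov's product [13].

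LEMMA 1. *For every real matrix $D$ there are numbers $p_i$ and $q_j$ such that $g_{ij}=p_i+q_j-d_{ij}$ satisfies*
$$g_{kl}\ge\min\{g_{ij},g_{il},g_{kj}\}-\gamma\qquad\text{for all } i,j,k,l. \tag{2}$$

*Proof.* Put $q_j=d_{1j}$ and $p_i=\max_j(d_{ij}-q_j)$. Then $(g_{ij})$ is nonnegative, its first row is zero, and each row contains a zero.

Let $\mu$ be the minimum in (2). We may assume that $\mu>g_{kl}$. This gives $i\ne k$ and $j\ne l$. It also gives $\mu>0$, so neither $i$ nor $k$ equals 1. Choose $h$ with $g_{ih}=0$. Then $h$ differs from $j$ and $l$.

Consider the submatrix of $(g_{ij})$ with rows $1,i,k$ and columns $j,h,l$. The diagonal $(1,j),(i,h),(k,l)$ has sum $g_{kl}$. Each of the other five diagonals uses one of the positions $(i,j),(i,l),(k,j)$, so its sum is at least $\mu$. The diagonal sums of the same submatrix of $D$ are obtained by subtracting these six sums from a constant. Its gap is therefore at least $\mu-g_{kl}$. ∎

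The main result can now be proved.

THEOREM 1. *Let $D$ be a real matrix with defect $\gamma$.*

(a) *For all $r$ and $s$, the pair $(A,A[\gamma])$ is greedy. In particular, no cycle submatrix of $A$ survives in $A[\gamma]$.*

(b) *If $0\le t<\gamma/3$, there are $r$ and $s$ for which a cycle submatrix of $A$ of order three survives in $A[t]$. If $d_{ij}=d(x_i,y_j)$ in a metric space, then $r$ and $s$ can be taken nonnegative.*

*Proof.* (a) Take $p$ and $q$ from Lemma 1, and put $\alpha_i=p_i-r_i$ and $\beta_j=q_j-s_j$. Order the rows and columns so that both sequences are nonincreasing. Position $(i,j)$ of $A[t]$ holds a one exactly when $g_{ij}\ge\alpha_i+\beta_j-t$. Under the hypotheses of (1), each of $g_{ij},g_{il},g_{kj}$ is therefore at least $\alpha_k+\beta_l$. By (2), $g_{kl}\ge\alpha_k+\beta_l-\gamma$, as required.

(b) Renumber so that the leading $3\times3$ submatrix has gap $\gamma$ and its main diagonal has the largest sum. In the complete directed graph on $\{1,2,3\}$, give the arc $(i,j)$ the length $d_{jj}-d_{ij}-\gamma/3$. A circuit has at most three arcs and corresponds to another diagonal, so its length is at least $\gamma-3(\gamma/3)=0$. Hence there are potentials $r_1,r_2,r_3$ with
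$$r_j-r_i\le d_{jj}-d_{ij}-\gamma/3\qquad(i\ne j).$$
Put $s_j=d_{jj}-r_j-\gamma/3$. For $i,j\le3$ we obtain
$$d_{ij}\le r_i+s_j\quad(i\ne j),\qquad d_{jj}=r_j+s_j+\gamma/3.$$
In both $A$ and $A[t]$, the leading submatrix is thus zero on its diagonal and one elsewhere. Set all remaining radii to zero.

In a metric space, $d_{22}\le d_{21}+d_{11}+d_{12}$, so
$$\gamma\le d_{11}+d_{22}-d_{12}-d_{21}\le2d_{11}.$$
Likewise $\gamma\le2d_{22}$ and $\gamma\le2d_{33}$. It follows that $r_i+s_j\ge0$ for all $i,j\le3$. Subtract $\min\{r_1,r_2,r_3\}$ from these three row radii and add it to the three column radii. All radii are then nonnegative. ∎

Part (a) shows that $\gamma=1$ in Example 1. That example shows in turn that $\gamma$ cannot be replaced by $c\gamma$ in (a) for any constant $c<1$. The two parts together determine when the conclusion of [20] holds without error.

COROLLARY 1. *For a real matrix $D$ the following are equivalent:*

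(i) *$\gamma(D)=0$;*

(ii) *$A$ is totally balanced for all $r,s$;*

(iii) *$A$ is balanced for all $r,s$;*

(iv) *no choice of $r,s$ gives $A$ a cycle submatrix of order three.*

*If $d_{ij}=d(x_i,y_j)$ in a metric space, only nonnegative radii need be considered.*

The error can also be expressed through the geometry of the space.

COROLLARY 2. *Let $d_{ij}=d(x_i,y_j)$, where the centers lie in a metric space $X$.*

(a) *If $X$ is $\delta$-hyperbolic, then $(A,A[4\delta])$ is greedy.*

(b) *If $X$ is the hyperbolic plane of curvature $-1$, or any $\mathrm{CAT}(-1)$ space, then $(A,A[2\ln3])$ is greedy.*

(c) *If $(A,A[t])$ is greedy for all choices of centers in $X$ and nonnegative radii, then $X$ is $(3t/2)$-hyperbolic.*

*Proof.* Fix $o\in X$ and write $(x|y)=\frac12\bigl(d(o,x)+d(o,y)-d(x,y)\bigr)$. With $p_i=d(o,x_i)$ and $q_j=d(o,y_j)$ we have $g_{ij}=2(x_i|y_j)$. The proof of Theorem 1(a) uses only (2), so for (a) and (b) it suffices to verify (2) with the stated constant in place of $\gamma$.

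In case (a), the four point condition gives $(x|y)\ge\min\{(x|z),(z|y)\}-\delta$. In case (b), Nica and Špakula [19, Thm. 5.1] proved that
$$\exp(-(x|y))\le\exp(-(x|z))+\exp(-(z|y))\qquad\text{for all }x,y,z.$$
Applying the relevant inequality twice along the sequence $x_k,y_j,x_i,y_l$ gives (2) with the constant $4\delta$ or $2\ln3$, respectively.

For (c), take four points with $d(x,y)+d(z,w)=\sigma+2\eta$, where $\eta>0$ and $\sigma$ is the larger of the other two sums. Use the row centers $x,y,z$ and the column centers $y,x,w$. The main diagonal has sum $d(x,y)+\sigma+2\eta$. The other diagonal sums are
$$d(x,y)+d(x,z)+d(y,w),\qquad d(x,y)+d(x,w)+d(y,z),$$
$$d(z,w),\qquad d(z,x)+d(x,w),\qquad d(z,y)+d(y,w).$$
By the triangle inequality each is at most $d(x,y)+\sigma$. The defect is thus at least $2\eta$, and Theorem 1(b) gives $t\ge2\eta/3$. ∎

Tamir's theorem is the case $\delta=0$ of (a). By Corollary 1, distance matrices on a tree have defect zero.

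*Example* 2. Let $k\ge3$ be odd. Place $2k$ equally spaced points on a circle of radius $R$ in the hyperbolic plane, and use them alternately as row and column centers. The distance $\lambda_h$ between points $h\le k$ steps apart satisfies $\sinh(\lambda_h/2)=\sinh R\,\sin(h\pi/2k)$. Hence
$$\lambda_h-\lambda_1\longrightarrow2\ln\frac{\sin(h\pi/2k)}{\sin(\pi/2k)}\qquad(R\to\infty).$$
Take $r_i=\lambda_1$ and $s_j=0$. Then $A$ is a cycle matrix of order $k$, and $A[t]=A$ for $t<\lambda_3-\lambda_1$. Letting first $R$ and then $k$ tend to infinity shows that the constant $2\ln3$ is optimal.

Now let $M$ be totally balanced with $A\le M\le A[t]$, and regard $M$ as a bipartite graph on the $2k$ points. We claim that some edge spans at least $k/2$ steps. Suppose not, and assign to each oriented edge its signed number of steps along the shorter arc. The sum around any circuit is a multiple of $2k$, and it is nonzero for the circuit given by $A$. A shortest circuit with nonzero sum has no chord. Since $M$ is totally balanced, it has four edges. Its sum is then less than $2k$ in absolute value, a contradiction.

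Consequently $t>2\ln(k/3)$ when $R$ is large. A greedy pair therefore need not enclose a totally balanced matrix.

Greedy pairs nevertheless retain a form of Berge's coloring property [4]. He showed that the columns of a balanced matrix can be colored with $K$ colors so that each row $i$ meets $\min\{K,|A_i|\}$ colors.

THEOREM 2. *Let $(A,B)$ be a greedy pair, let $K$ be a positive integer, and let $w_1,\dots,w_n$ be integers between $0$ and $K$. There are sets $C_j\subseteq\{1,\dots,K\}$ with $|C_j|=w_j$ such that, for every row $k$, the sets $C_j$ with $j\in A_k$ are pairwise disjoint or the sets $C_j$ with $j\in B_k$ cover $\{1,\dots,K\}$.*

*Proof.* Assume (1), and choose $C_n,\dots,C_1$ in this order. At step $j$, define the rank of a color to be the least $i$ such that $A_i$ contains both $j$ and a column $l>j$ carrying that color. The rank is infinite if there is no such $i$. Let $C_j$ consist of $w_j$ colors of largest rank.

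Suppose that two columns $j<j'$ of $A_k$ share a color. At step $j$ this color had rank at most $k$ and was chosen. Thus each color outside $C_j$ had some rank $i\le k$, and is carried by a column $l>j$ with $j,l\in A_i$. By (1), $l\in B_k$. The colors of $C_j$ are carried by $j$, which also belongs to $B_k$. ∎

**3. The location model on a network.** We now pose the model of [20] on an arbitrary network, with demand points $x_1,\dots,x_m$ and supply points $y_1,\dots,y_n$. Up to $b_j$ centers may be opened at $y_j$, at a rational cost $v_j\ge0$ each. The point $x_i$ requires $a_i$ centers within distance $r_i$. The numbers $a_i$ and $b_j$ are nonnegative integers. An unlimited capacity can be replaced by $\max_i a_i$. With $d_{ij}=d(x_i,y_j)$ and $s=0$, the problem is
$$\text{minimize } vz\quad\text{subject to}\quad Az\ge a,\quad 0\le z\le b,\quad z\text{ integer}. \tag{3}$$

Let $e$ denote the vector of ones. For trees, Tamir solved (3) in polynomial time when $a=e$ and when the costs are equal. He left open whether the general case is polynomially solvable. The next theorem shows that it is not, unless P = NP.

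THEOREM 3. *Problem* (3) *is strongly NP-hard, even when the network is a tree with at most one node of degree greater than two, $b=e$, and the costs take two values.*

*Proof.* We reduce from set covering [16]. We are given nonempty sets $F_1,\dots,F_p\subseteq\{1,\dots,q\}$ and an integer $h\le p$, and must decide whether at most $h$ of the sets cover $\{1,\dots,q\}$.

Join $p+1$ paths of length $2q+1$, called legs, at a common endpoint $o$. For each $l\le p$ and each $u\in F_l$, put a pair of supply points $y_{lu},y'_{lu}$ on leg $l$, at distances $2u$ and $2u+1$ from $o$. All capacities are one. All costs are $K=p+1$, except that $y_{lu}$ costs $K+1$ when $u=\max F_l$. Let $N$ be the number of pairs, and let $N_u$ be the number of pairs belonging to elements smaller than $u$.

There are two kinds of demand points.

* Midway between any two consecutive supply points of a leg, put a point with demand one and radius half their distance. It can be served by these two points only.
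* For $u=1,\dots,q$, put a point on leg $p+1$ at distance $u$ from $o$, with radius $3u$ and demand $N_u+1$. It can be served by both points of each of the $N_u$ pairs just counted, by the points $y_{lu}$ with $u\in F_l$, and by no others.

Given a cover by at most $h$ sets, open the unprimed points on their legs and the primed points on the other legs. This meets all demands at cost at most $KN+h$.

Conversely, take a feasible solution of cost at most $KN+h$. Since $h<K$, it has at most $N$ centers. The demands of the first kind then force exactly one center in each pair. Hence the demand of the second kind for $u$ forces some $y_{lu}$ to be open. Its partner $y'_{lu}$ is closed, so the next unprimed point on leg $l$, if there is one, is open. Continuing along the leg, we find that its point of cost $K+1$ is open. At most $h$ points of that cost are open, so the corresponding sets form the required cover. All numbers in the construction are polynomially bounded. ∎

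We turn to positive results. Assume that (3) is feasible, and let $L$ be the value of its linear relaxation. A *$t$-solution* is an integer vector $z$ with $0\le z\le b$ and $A[t]z\ge a$. It respects the capacities and meets each demand in full within distance $r_i+t$. The bound $L$ always refers to the original radii.

THEOREM 4. *Suppose that* (3) *is feasible and that $(A,A[t])$ is given in greedy form. By* §2 *one may take $t=\gamma(D)$ on any network, and $t=4\delta$ on a $\delta$-hyperbolic network.*

(a) *If $a=e$, a $t$-solution of cost at most $L$ can be found in $O(mn)$ arithmetic operations.*

(b) *The same holds for arbitrary $a$ if all costs are equal.*

(c) *For arbitrary $a$, $b$ and $v$, a randomized polynomial algorithm finds a $t$-solution of expected cost at most $6L$.*

The proof is given in §4. The ordering in Theorem 1 takes $O(mn)$ operations and two sorts, and $\gamma$ can be computed by inspecting all $3\times3$ submatrices.

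In (a) and (b), $\gamma$ cannot be replaced by a smaller multiple of itself. In Example 1, let $C$ be the cycle matrix of order five and let $a=b=v=e$. Then $L=5/2$, while every $t$-solution with $t<\gamma$ costs at least 3. In (c), the factor cannot be reduced to one even on trees, by [20, Example 3]. We do not claim that the factor 6, or the coefficient 4 of $\delta$, is optimal.

Theorem 2 also applies to the uncapacitated plant location problem. Given weights $\omega_i\ge0$, this problem asks for a nonempty set $Z$ of supply indices minimizing
$$\sum_{j\in Z}v_j+\sum_i\omega_i\min_{j\in Z}d_{ij}.$$
Its relaxation minimizes $vz+\sum_{i,j}\omega_id_{ij}\xi_{ij}$ subject to $\sum_j\xi_{ij}=1$ and $0\le\xi_{ij}\le z_j\le1$. On a tree the two optimal values coincide, by work of Kolen [17].

COROLLARY 3. *On any network, the optimum of the plant location problem exceeds that of its relaxation by at most $\gamma\sum_i\omega_i$.*

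*Proof.* Let $(z,\xi)$ be an optimal extreme point, and let $K$ be a common denominator of the $z_j$. Repeat each row $i$ of $D$ with the $n$ radii $d_{i1},\dots,d_{in}$. The defect is unchanged, because a $3\times3$ matrix with two equal rows has gap zero. Apply Theorem 2 to the resulting pair $(A,A[\gamma])$, with $w=Kz$.

Choose a color uniformly at random, and let $Z$ be the set of columns carrying it. Then $\Pr(j\in Z)=z_j$. For each $\rho\in\{d_{i1},\dots,d_{in}\}$,
$$\Pr\Bigl(\min_{j\in Z}d_{ij}\le\rho+\gamma\Bigr)\ge\min\Bigl\{1,\sum_{j:\,d_{ij}\le\rho}z_j\Bigr\}\ge\sum_{j:\,d_{ij}\le\rho}\xi_{ij}.$$
Thus $Z$ is never empty, and the expectation of $\min_{j\in Z}d_{ij}$ is at most $\gamma+\sum_jd_{ij}\xi_{ij}$. Some color therefore achieves the stated bound. ∎

**4. Solving the location problem with enlarged radii.** This section proves Theorem 4. Put $B=A[t]$ and assume (1). For a vector $f$ and a set $J$ of columns, write $f(J)=\sum_{j\in J}f_j$.

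*Unit demands.* We use the dual greedy method of [14], [17], with a pruning step of the kind used by Jain and Vazirani [15]. Delete the columns with $b_j=0$. For $i=1,\dots,m$ define
$$u_i=\min_{j\in A_i}\Bigl(v_j-\sum_{h<i:\ j\in A_h}u_h\Bigr).$$
Then $u\ge0$ and $uA\le v$. Call column $j$ *tight* if $(uA)_j=v_j$. Two columns *conflict* if both belong to some $A_i$ with $u_i>0$. Scan the tight columns from last to first, and add each to a set $Z$ unless it conflicts with a column already chosen. By recording which rows have been met, all this can be done in $O(mn)$ operations.

If $u_i>0$, then $|A_i\cap Z|\le1$. Hence, for every $f\ge0$ with $Af\ge e$,
$$v(Z)=\sum_iu_i|A_i\cap Z|\le\sum_iu_i\le uAf\le vf. \tag{4}$$

It remains to show that $Z$ meets each $B_k$. Let $j\in A_k$ attain the minimum defining $u_k$. This column is already tight after step $k$, so every row $i$ with $j\in A_i$ and $u_i>0$ has $i\le k$. If $j\in Z$ we are done. Otherwise some $l\in Z$ with $l>j$ lies in such a row, and (1) gives $l\in B_k$. This proves (a).

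*Equal costs.* Start with $z=0$ and process the rows in order. While the current row $i$ has $z(B_i)<a_i$, increase $z_l$ by one, where $l$ is the last column of $A_i$ with $z_l<b_l$. Repeated increases at one column can be made together, so a row takes $O(n)$ operations.

For the analysis, let $f$ initially be an optimal solution of the relaxation. Whenever a center is opened we reduce the sum of the entries of $f$ by one, while maintaining
$$0\le f\le b-z,\qquad f(A_k)+z(B_k)\ge a_k\quad\text{for all }k\ge i. \tag{5}$$

Suppose that $z(B_i)<a_i$. By (5), $f(A_i)\ge1$. Thus $l$ exists, and $f$ vanishes on the columns of $A_i$ after $l$. Remove $\min\{1,f_l\}$ from $f_l$, and remove the rest of one unit from other columns of $A_i$. The first part of (5) still holds after $z_l$ is increased. If $f(A_k)$ has decreased for some $k\ge i$, then $A_i\cap A_k$ contains a column $j\le l$. By (1), $l\in B_k$, so $z(B_k)$ has increased by one. Hence (5) is preserved.

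The number of centers opened is therefore at most the initial sum of the entries of $f$. This proves (b).

*The general case.* We sample columns and then repair the rows which remain short. The idea comes from quasi-uniform sampling [21] and its extension to multiple covering by Bansal and Pruhs [2], which already gives a constant factor on trees. Here the repairs are made by the algorithm for unit demands.

Let $f$ be an optimal solution of the relaxation. Call column $j$ *small* if the fractional part of $f_j$ lies strictly between $0$ and $1/6$. For a small column, let $\phi_j$ be this fractional part and put $z^0_j=\lfloor f_j\rfloor$. For any other column, put $\phi_j=0$ and $z^0_j=\lceil f_j\rceil$. Then
$$z^0\le b,\qquad z^0\le6(f-\phi),\qquad z^0+\phi\ge f,$$
and each small column has room for one more center. The residual demands $a'_i=a_i-z^0(A_i)$ are integers with $a'_i\le\phi(A_i)\le n$.

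Keep only the small columns and the rows with $a'_i\ge1$. It suffices to find a set $Z$ of columns, of expected cost at most $6v\phi$, such that $|Z\cap B_i|\ge a'_i$ for each row.

Form a set $R$ by including each column $j$ independently with probability $5\phi_j$. For $j\in A_k$ define
$$W(j,k)=\{\,l\ge j:\ j,l\in A_i\text{ for some }i\le k\,\}.$$
For fixed $j$ these sets increase with $k$, and $W(j,k)\subseteq B_k$ by (1). For an integer $c\ge1$, let $W_c(j)$ be the first of them with $\phi$-weight at least $3c/5$. Call $j$ *$c$-marked* if $W_c(j)$ exists and contains fewer than $c$ members of $R$.

When $W_c(j)$ exists, $Y=|R\cap W_c(j)|$ is a sum of independent $(0,1)$-variables and $\mathrm{E}\,Y\ge3c$. Markov's inequality gives
$$\Pr(j\text{ is }c\text{-marked})\le3^{c-1}\,\mathrm{E}\,3^{-Y}\le3^{c-1}\exp\bigl(-\tfrac23\mathrm{E}\,Y\bigr)\le3^{c-1}\exp(-2c). \tag{6}$$

Start with $Z=R$. For each $c=1,\dots,n$ we perform $c$ rounds of repair. In such a round, call row $k$ *short* if $a'_k=c$ and $|Z\cap B_k|<c$.

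Let $k$ be short and let $j\in A_k$. If $\{l\in A_k:l\ge j\}$ has weight at least $3c/5$, then $W_c(j)$ exists and lies in $W(j,k)\subseteq B_k$. Since $R\subseteq Z$, the column $j$ is then $c$-marked. The remaining columns of $A_k$ form a final segment of weight less than $3c/5$. Also, $Z\cap A_k$ has fewer than $c$ members, so its weight is less than $c/6$. As $\phi(A_k)\ge c$, the $c$-marked columns of $A_k$ outside $Z$ have weight at least
$$c-\frac{3c}{5}-\frac c6=\frac{7c}{30}.$$

Thus $30\phi/(7c)$, restricted to the $c$-marked columns outside $Z$, is a fractional cover of the short rows. Apply the algorithm for unit demands to these rows and columns, and add its output to $Z$. Each short row gains a new member of $Z\cap B_k$, so none is short after $c$ rounds. By (4), these $c$ rounds together cost at most
$$\frac{30}{7}\sum_{j\ c\text{-marked}}v_j\phi_j.$$

Adding the cost of $R$ and using (6), we obtain
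$$\mathrm{E}\,v(Z)\le\Bigl(5+\frac{30}{7}\sum_{c\ge1}3^{c-1}\exp(-2c)\Bigr)v\phi=\Bigl(5+\frac{30}{7(\exp(2)-3)}\Bigr)v\phi\le6v\phi.$$
The procedure solves one linear program and performs $O(n^2)$ rounds, so it runs in polynomial time. This proves (c). ∎
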